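# Attracting saddle points for PRP-type conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that conjugate gradient methods of Polak–Ribière–Polyak (PRP) type can be attracted to saddle points, although they decrease the objective at every iteration. Consider first the projected PRP algorithm of Huang, Wan and Deng, with the parameters favoured in their experiments. In every dimension $n\ge3$, we find an open set of nonsingular indefinite matrices such that any stationary point of a $C^2$ function with such a Hessian attracts an open cone of nearby starting points. The result extends to two ranges of the Dai–Liao parameter, under conditions on the line search constants. For the classical PRP method with exact line search, we prove that no strict saddle point of a $C^2$ function attracts a set of positive density. This fails if the gradient is only Lipschitz continuous: adding a suitable strongly convex function of two further variables turns any nondegenerate local maximizer into an attracting saddle point.

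2020 *Mathematics subject classification*: primary 90C30; secondary 65K05, 90C26.

*Keywords and phrases*: PRP method, projected method, saddle point, basin of attraction.

## 1. Introduction

Conjugate gradient methods are standard tools for large instances of the problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The methods studied here have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k>0),\tag{1.2}$$

with $\alpha_k>0$. The Polak–Ribière–Polyak (PRP) method takes $\theta_k=1$ and

$$\beta_k=\beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

With exact line search, the Hestenes–Stiefel, Liu–Storey, Dai–Liao and Hager–Zhang formulas, when not truncated, all give this same method [5, 8].

Powell [17] showed that the PRP method can cycle without approaching a stationary point; see Dai [4] and Diao [6] for later examples. Many modifications exclude this behaviour. Zhang et al. [18] add a third term to the direction. Cheng [3] and An et al. [1] project $d_{k-1}$ onto the orthogonal complement of $g_k$, which amounts to choosing

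$$\theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}.\tag{1.3}$$

Both devices give the sufficient descent identity

$$g_k^Td_k=-\|g_k\|^2.\tag{1.4}$$

Huang et al. [9] combine (1.3) with the conjugacy condition of Dai and Liao [5] and an Armijo-type line search. They prove that $\liminf\|g_k\|=0$ if the level set is bounded and the gradient is Lipschitz continuous.

Such a theorem does not say whether the method finds a minimizer. For simpler methods, much more is known. Gradient descent with a small constant step avoids strict saddle points, at which the Hessian has a negative eigenvalue, from almost every starting point [10]. There are corresponding results for the heavy-ball method [16], for variable steps [13] and for gradient descent with a modified Armijo line search [12]. Counterexamples are known in the presence of constraints [15]. For unconstrained conjugate gradient methods, we know of no earlier example of a saddle point that attracts in the following sense.

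**Definition 1.1.** A stationary point $x^*$ *attracts* a method if there are an open set $U$ and a constant $c>0$ such that the iterates converge to $x^*$ from every $x_0\in U$, and $U$ fills at least the fraction $c$ of every sufficiently small ball centred at $x^*$.

The definition is local. It cannot be met by shaping $f$ far from $x^*$ so that one step happens to land there.

We prove that attracting saddle points exist and persist under perturbation of the Hessian. For the algorithm of [9], they occur on quadratics in three variables, and on every $C^2$ function with a nearby Hessian at its stationary point (Theorem 3.4). This holds for the parameters favoured in [9] and for the ranges in Lemmas 3.2 and 3.3. The cause is the projection, which can make $\theta_k$ negative.

For the PRP method with exact line search, the answer depends on smoothness. Strict saddle points of $C^2$ functions never attract (Proposition 2.4). Under the usual assumption of a Lipschitz gradient, however, the method applied to $F(u)+\phi(v)$, with a suitable strongly convex $F$, can minimize $F$ while converging to a local maximizer of $\phi$ (Theorem 4.3). The same construction applies to the algorithm of [9] whenever its difference increment is small enough, whatever its other parameters.

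Section 2 describes the algorithm and its response to negative curvature. Sections 3 and 4 prove the two main theorems. Section 5 verifies the case of the parameters used in [9].

## 2. The projected PRP algorithm and negative curvature

The algorithm of [9] has parameters $t\in[0,1)$ and $\delta,\rho,\varepsilon_0\in(0,1)$. Its conjugacy parameter is

$$\beta_k=\begin{cases}\dfrac{g_k^T(y_{k-1}-ts_{k-1})}{\|g_{k-1}\|^2+tg_k^Td_{k-1}}&\text{if }y_{k-1}^Td_{k-1}\ge0,\\[3mm]\dfrac{g_k^T(y_{k-1}-ts_{k-1})}{\|g_{k-1}\|^2}&\text{otherwise.}\end{cases}\tag{2.1}$$

Its line search uses the test

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^2\tag{2.2}$$

and the trial step

$$t_k=\left|\frac{g_k^Td_k}{d_k^Tz_k}\right|,\qquad z_k=\frac{g(x_k+\varepsilon_0d_k)-g_k}{\varepsilon_0}.\tag{2.3}$$

We omit the stopping test, since we study limits.

**Algorithm 2.1** (Huang et al. [9]).

*Step 0.* Take a starting point $x_0$ and put $k=0$.

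*Step 1.* Form $d_k$ by (1.2), (1.3) and (2.1).

*Step 2.* If $t_k$ is defined and satisfies (2.2) strictly, put $\alpha_k=t_k$. Otherwise let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies (2.2).

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ and return to Step 1.

**Remark 2.2.** Let $f$ be quadratic with Hessian $H$, and put $q_k=d_k^THd_k/\|d_k\|^2$. If $q_k>0$, then $t_k$ minimizes $f$ along $d_k$ and reduces it by $\frac12q_k\|t_kd_k\|^2$. The algorithm therefore takes this *exact step* if $q_k>2\delta$, and a *backtracking step* if $0\le q_k<2\delta$. After an exact step, $\theta_{k+1}=1$, $\beta_{k+1}=\beta^{\rm PRP}_{k+1}$ and $d_{k+1}^Ty_k=0$.

Now let $x=(u,v)$ and $f(x)=F(u)-\frac12v^TNv$, with $N$ positive definite. Along an eigenvector of $N$ with eigenvalue $\nu$, the components $v_k$ of $x_k$ and $w_k$ of $d_k$ satisfy

$$v_{k+1}=v_k+\alpha_kw_k,\qquad w_k=\nu\theta_kv_k+\beta_kw_{k-1}.\tag{2.4}$$

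**Proposition 2.3.** *Let $f=F(u)-\frac12v^TNv$. If $\theta_k\ge0$ and $\beta_k\ge0$ for all $k$, then the norm of the $v$-part of the iterates (1.2) is nondecreasing.*

**Proof.** We have $w_0=\nu v_0$. By induction in (2.4), $v_0w_k\ge0$ and $v_0v_k\ge0$, and $|v_{k+1}|\ge|v_k|$. □

On such functions, steepest descent, the Fletcher–Reeves method and the truncated PRP method [7] can therefore converge to a stationary point only if they start with $v=0$.

By exact line search we mean that $\alpha_k$ is the first local minimizer along the ray.

**Proposition 2.4.** *Let $f$ be $C^2$ near a strict saddle point $x^*$. Let $E$ be the span of the eigenvectors of $H=\nabla^2f(x^*)$ with nonnegative eigenvalues. The points $x_0$ from which the PRP method with exact line search converges to $x^*$ satisfy $\operatorname{dist}(x_0-x^*,E)=o(\|x_0-x^*\|)$ as $x_0\to x^*$. In particular, $x^*$ does not attract the method.*

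**Proof.** As $\sigma\to0$, the functions $f_\sigma(x)=\sigma^{-2}(f(x^*+\sigma x)-f(x^*))$ converge to $\frac12x^THx$ in $C^2$ on bounded sets. Run the method on this quadratic from a unit vector outside $E$. While $d_k^THd_k>0$, it is the linear conjugate gradient method, so the gradients are mutually orthogonal and $\beta_k\ge0$. By Proposition 2.3, the gradients are nonzero. Hence there is a first $k<n$ with $d_k^THd_k\le0$.

Along that ray, the quadratic has negative derivative and tends to $-\infty$. For small $\sigma$ and nearby starting points, the first $k$ steps on $f_\sigma$ are close to those on the quadratic. The next step, if it exists, reaches a negative value of $f_\sigma$, which rules out convergence to the origin. This holds uniformly on compact sets of unit vectors outside $E$. □

The next result shows that one negative $\theta_k$ in a periodic run is enough to reverse Proposition 2.3.

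**Proposition 2.5.** *Let $\alpha_k>0$, $\beta_k>0$ and $\theta_k$ have period $p$, and put $D=\beta_1\cdots\beta_p$. If some $\theta_k$ is negative, then for some $\nu>0$ the matrix that advances (2.4) by one period has eigenvalues $\pm\mathrm i\sqrt D$.*

**Proof.** Define $B_k>0$ by $B_0=1$ and $B_k=\beta_kB_{k-1}$. On the $p$-dimensional space of complex sequences with $v_{k+p}=\mathrm i\sqrt D\,v_k$, consider the Hermitian forms

$$K_1(v,v')=\sum_{k=1}^p\frac{(v_{k+1}-v_k)\overline{(v'_{k+1}-v'_k)}}{\alpha_kB_k},\qquad K_2(v,v')=\sum_{k=1}^p\frac{\theta_kv_k\overline{v'_k}}{B_k}.$$

The space contains no nonzero constant sequence, so $K_1$ is positive definite. The form $K_2$ takes a negative value. Hence there are $\nu>0$ and $v\ne0$ with $K_1(v,\cdot)+\nu K_2(v,\cdot)=0$.

Put $w_k=(v_{k+1}-v_k)/\alpha_k$. Since $w_k\overline{v'_{k+1}}/B_k$ has period $p$, summation by parts gives

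$$w_k/B_k-w_{k-1}/B_{k-1}=\nu\theta_kv_k/B_k.$$

This is (2.4). Thus the real $2\times2$ period matrix has the eigenvalue $\mathrm i\sqrt D$, and also its conjugate. □

**Remark 2.6.** We use the following standard fact. Let a $C^1$ map $\Psi$ have a fixed point at which its derivative has spectral radius less than $1$. In a suitable norm, $\Psi$ is a contraction near that point. So there are arbitrarily small balls $W$ about the point such that every map sufficiently close to $\Psi$, uniformly on $W$, sends $W$ into itself.

## 3. Convergence to nondegenerate saddle points

We first find periodic runs of Algorithm 2.1 on the planar model

$$f(u)=u^{(1)}+\tfrac12\Lambda\,(u^{(2)})^2,\qquad\Lambda>0.\tag{3.1}$$

Its gradients have the form $g=(1,h)$, and we write $S=1+h^2$. We call a state $(g,d)$ *radial* if $d=(-S,0)$.

Consider an exact step along $d=(d^{(1)},d^{(2)})$, and mark the new quantities by $+$. By Remark 2.2 and (1.4), the step ends in a radial state, with

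$$h_+=-\frac{d^{(1)}}{d^{(2)}},\qquad q=\frac{\Lambda}{S_+},\qquad\beta_+=-\frac{h_+^2}{d^{(1)}}.\tag{3.2}$$

At a radial state $q=0$, so the algorithm backtracks. It takes $\alpha=\rho^j$, where the *level* $j$ is the least nonnegative integer with $\delta\rho^jS\le1$. The gradient does not change, and (2.1) and (1.3) give

$$\beta=b_j:=\frac{t\rho^j}{1-t},\qquad\theta=1-b_j,\qquad d'=-\bigl(1+b_jh^2,\,(1-b_j)h\bigr).\tag{3.3}$$

If the step along $d'$ is exact, this pair of steps replaces $|h|$ by $\varphi_{b_j}(|h|)$, where

$$\varphi_b(h)=\frac{1+bh^2}{|1-b|\,h},\qquad\frac{d\log\varphi_b}{d\log h}=\frac{bh^2-1}{bh^2+1},\qquad\frac{S_+}{S}=\frac{b^2+h^{-2}}{(1-b)^2}.\tag{3.4}$$

The model is symmetric under $h\mapsto-h$. So if a run returns to a radial state with the same $|h|$, it is periodic.

**Definition 3.1.** A *trapping cycle* is a periodic sequence of states of Algorithm 2.1 on (3.1), for some $\Lambda$, with the following properties.

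(C1) The period ends with an exact step, at a state with $h\ne0$. No $q_k$ equals $2\delta$, and no backtracking trial gives equality in (2.2).

(C2) The return map on radial states has derivative of modulus less than $1$.

(C3) All $\beta_k$ are positive, their product $D$ over a period is less than $1$, and some $\theta_k$ is negative.

We establish the existence of such cycles in two lemmas.

**Lemma 3.2.** *Let $1/3<t<1/2$. For all sufficiently small $\delta$ and all $\rho$, there is a trapping cycle.*

**Proof.** Put $b=t/(1-t)\in(\frac12,1)$, $a=1-b$ and $\varphi=\varphi_b$. Since $b>\frac12$, we can fix $Z$ with $a/(2b^2)<Z<1$. Define $h>0$ by $\delta(1+h^2)=Z$.

On $[b^{-1/2},\infty)$, the function $\varphi$ is increasing and multiplies its argument by more than $b/a>1$. For small $\delta$, there is therefore a chain

$$h_0<h_1<\dots<h_m=h,\qquad h_{i+1}=\varphi(h_i),\qquad b^{-1/2}\le h_0<\varphi(b^{-1/2}),$$

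with $m\ge1$. The cycle will climb this chain by $m$ pairs of steps of level $0$. It will then return to $h_0$ by two unit steps and one exact step.

The first unit step gives the direction $d'$ in (3.3). The second changes the gradient to $(1,\kappa)$, where $\kappa=(1-a\Lambda)h$. With $M=1+bh^2+ah\kappa$, the new coefficients are

$$\beta^*=\frac{\kappa(\kappa-h)+tM}{1+h^2-tM},\qquad\theta^*=1-\frac{\beta^*M}{1+\kappa^2}.\tag{3.5}$$

The new direction is $-(1,\kappa)+\tau(-\kappa,1)$, and the exact step along it ends at the gradient $(1,\psi)$, where

$$\tau=\beta^*\,\frac{\kappa(1+bh^2)-ah}{1+\kappa^2},\qquad\psi=\kappa+\frac{1+\kappa^2}{\tau-\kappa}.\tag{3.6}$$

Let $\delta\to0$, so that $h\to\infty$, and keep $\kappa$ in a compact subset of $(0,\infty)$. Then

$$\beta^*\to\frac{tb}{1-tb}>0,\qquad\theta^*\to-\infty,\qquad\tau\sim\frac{\beta^*b\kappa h^2}{1+\kappa^2}.$$

Moreover, $\psi=\kappa+h^{-2}R(\kappa,1/h)$, where $R$ is smooth up to $1/h=0$. By the intermediate value theorem, some $\kappa=h_0+O(h^{-2})$ gives $\psi=h_0$. We take $\Lambda=(1-\kappa/h)/a$, which tends to $1/a>2$.

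We check that the algorithm takes the stated steps, with strict inequalities. At each radial state $\delta S\le Z<1$, so the level is $0$. Each intended exact step has $q\ge\Lambda\delta/Z>2\delta$, by (3.2). For the second unit step,

$$\frac q\delta=\frac{\Lambda}{\delta(1+\varphi(h)^2)}\to\frac a{b^2Z}<2,\qquad\frac{\delta\|d'\|^2+\frac12\Lambda a^2h^2}{1+h^2}\to Zb^2+\frac a2<1.\tag{3.7}$$

The first relation forces backtracking, and the second says that $\alpha=1$ satisfies (2.2). This proves (C1).

For fixed $\Lambda$, the number $\kappa$ is proportional to $h$. Hence $d\log\psi/d\log h=1+O(h^{-2})$. By (3.4), the derivative of the return map is

$$(1+O(h^{-2}))\prod_{i=0}^{m-1}\frac{bh_i^2-1}{bh_i^2+1}.$$

Every factor of the product lies in $[0,1)$, and the first is bounded away from $1$. This proves (C2).

Finally, all $\beta_k$ are positive, and (3.2) and (3.3) show that their product over one round is

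$$\frac{bh^2\beta^*}{1+\tau\kappa}\prod_{i=0}^{m-1}\frac{bh_i^2}{1+bh_i^2}.\tag{3.8}$$

The first fraction is $(1+h_0^2)/h_0^2+o(1)$. So (3.8) is at most $b(1+h_0^2)/(1+bh_0^2)+o(1)$, which is less than $1$ because $b<1$ and $h_0$ is bounded. As $\theta^*<0$, (C3) holds. □

For $t>1/2$, the dynamics reduce to a piecewise contraction of an interval. Such maps are typically asymptotically periodic, as shown by Nogueira et al. [14]. Our break points depend on a single parameter, so we give a direct argument.

**Lemma 3.3.** *Let $1/2<t<1$ and $\rho\le1/2$, and suppose that $b_j\ne1$ for all $j$. For almost every sufficiently small $\delta$, there is a trapping cycle.*

**Proof.** Put $c=\min_j|1-b_j|>0$, $\bar S=3b_0^2/(c^2\delta)$ and $J_\delta=\{h\ge1:S\le\bar S\}$. Let $\Phi_\delta(h)=\varphi_{b}(h)$, where $b=b_j$ and $j$ is the level of $h$.

*An invariant interval.* On $J_\delta$ we have $Sb^2\le b_0^2/\delta$ and $Sh^{-2}\le2$, so (3.4) gives $S_+\le\bar S$. If $b\ge\frac12$, then $S_+\ge S$. If $b<\frac12$, then $j\ge1$, so $b>\rho b_0/(\delta S)$ and

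$$S_+>Sb^2>\rho^2c^2/(3\delta)\ge2$$

for small $\delta$. Thus $\Phi_\delta$ maps $J_\delta$ into itself. For $\Lambda>2\delta\bar S$, every second step is exact by (3.2), and $\Phi_\delta$ describes the algorithm.

*A periodic orbit.* Measure distances in $\log h$. The break points of $\Phi_\delta$ are given by $\delta\rho^jS=1$. If a nonempty composition $\varphi$ of branches sends a break point $h$ to a break point, then $1+\varphi(h)^2=\rho^l(1+h^2)$ for some integer $l$. This rational equation is not an identity, since $\varphi(h)\to\infty$ as $h\to0$. So such connections occur for only countably many $\delta$.

Fix any other value of $\delta$ and a small interval $I$ about it. For $\delta\in I$, only finitely many branches occur, and by (3.4) they contract a compact interval containing all $J_\delta$ by a factor $\lambda<1$. Choose $m$ with $2\lambda^m<1$. Shrink $I$ and choose $\eta>0$ so that the following hold:

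- over $I$, each break point moves by less than $\eta$ from its central position;
- these central positions are more than $6\eta$ apart;
- no composition of between $1$ and $m$ branches sends a point within $3\eta$ of a central position to within $3\eta$ of a central position.

Consider all orbits, for all $\delta\in I$, that start in a given set of diameter at most $\eta$. During $m$ steps they can be separated by a break point only once, so they follow at most two sequences of branches. After $km$ steps, all orbits therefore lie in $O(2^k)$ intervals of length $\eta\lambda^{km}$. Hence the limit points of all these orbits lie in one compact null set. For almost every $\delta\in I$, that set contains no break point. Countably many such intervals $I$ cover all values without connections.

For such a $\delta$, an orbit eventually stays at distance more than some $\sigma>0$ from the break points. Choose late iterates $h_k,h_l$ at distance less than $\sigma/2$, with $\lambda^{l-k}<\frac12$. Then $\Phi_\delta^{\,l-k}$ contracts the closed $\sigma$-neighbourhood of $h_k$ in $J_\delta$ into itself. Its fixed point gives a cycle satisfying (C1) and (C2). By (3.2) and (3.3), all $\beta_k$ are positive, and $D$ is a product of factors $bh^2/(1+bh^2)<1$.

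*A negative coefficient.* By (3.3), it remains to show that the cycle visits a level with $b_j>1$. Suppose not. Let $l\ge1$ be the first level with $b_l<1$, and put $Y=\delta\rho^lS$. Level $l+i$ corresponds to $\rho^{1-i}<Y\le\rho^{-i}$, and $Y>\rho$ throughout the cycle. On level $l+i$ we have $h^{-2}<2\delta\rho^i$, so (3.4) gives

$$Y_+\le\frac{b_l^2\rho^i+2\delta}{(1-b_l\rho^i)^2}.$$

For $i\ge2$ and small $\delta$, this is at most $\frac{16}9(\frac12\rho+2\delta)\le\rho$. So only $i=0$ and $i=1$ can occur.

If $b_l(1+\rho)<1$, the same bound excludes $i=1$ for small $\delta$. If $b_l(1+\rho)\ge1$, then $i=0$ gives $Y_+>\rho b_l^2/(1-b_l)^2\ge1/\rho$, which excludes $i=0$. In either case the cycle uses a single contracting branch, so it is a fixed point. This requires $h^{-2}=1-2b$ with $b\in\{b_l,b_{l+1}\}$, which contradicts $0<h^{-2}<2\delta$ for small $\delta$. □

We can now prove the first main theorem.

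**Theorem 3.4.** *Let $n\ge3$. Let $(t,\rho,\delta)$ be as in Lemma 3.2 or Lemma 3.3, or equal to $(0.4,\,0.5,\,10^{-4})$, and let $\varepsilon_0$ be arbitrary. There are $\Lambda,\nu>0$ and $0<\eta<\frac12\min\{\Lambda,\nu\}$ with the following property.*

*Let $f$ be $C^2$ near a stationary point $x^*$. Suppose that $\nabla^2f(x^*)$ has one eigenvalue in $(0,\eta)$, one within $\eta$ of $\Lambda$, and $n-2$ within $\eta$ of $-\nu$. Then there is a nonempty open cone $K$ such that Algorithm 2.1 converges R-linearly to $x^*$ from every point of $x^*+K$ sufficiently close to $x^*$.*

**Proof.** Take a trapping cycle of period $p$; for the last parameter triple, one is exhibited in Section 5. Choose $\nu$ by Proposition 2.5, and put $H_0=\operatorname{diag}(0,\Lambda,-\nu,\dots,-\nu)$.

*The return map.* Normalize each state $(g,d)$ by dividing it by the first component of $g$. The normalized states that satisfy (1.4) form a manifold. For $H$ near $H_0$, define a map $\Psi_H$ on this manifold, near the initial state of the cycle, by performing $p$ steps with $g_{k+1}=g_k+\alpha_kHd_k$. In these steps, use the first formula in (2.1), and take $\alpha_k$ exact or equal to a fixed power of $\rho$, as the cycle does. The map is smooth in the state and in $H$. The cycle, padded with zeros, gives a fixed point of $\Psi_{H_0}$.

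The coefficients $\alpha_k,\beta_k,\theta_k$ are even functions of the last $n-2$ components of $g$ and $d$. The derivative at the fixed point therefore splits into a planar block and $n-2$ copies of the period matrix of (2.4). The latter have spectral radius $\sqrt D<1$. The planar map takes its values in the curve of radial states, so the planar block has spectral radius less than $1$ by (C2).

*Quadratic saddle points.* The algorithm is invariant under rigid motions. So we may assume that $H=\nabla^2f(x^*)$ is diagonal and close to $H_0$, with first entry $\mu>0$. If $\eta$ is small, the implicit function theorem gives a nearby fixed point $\omega$ of $\Psi_H$, again with spectral radius less than $1$. It is planar, by symmetry and uniqueness.

Along its cycle $q_k\ge\mu>0$, so the first formula in (2.1) is the correct one. By (C1), Step 2 selects the prescribed steps, with strict inequalities in every test. Thus $\omega$ describes a true run on $\frac12x^THx$, in which each period multiplies the gradient by a number $r$. The quadratic is positive definite on the plane and decreases along the run, so $|r|<1$.

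*General functions.* Choose a ball $W$ about $\omega$ as in Remark 2.6. Make it so small that, for quadratic runs starting in $W$, the tests of one period hold with uniform margins, $q_k\ge\mu/2$, and the first gradient component shrinks in modulus by a fixed factor less than $1$.

Suppose that the normalized state of a run on $f$ lies in $W$. All trial points of the next period are then within $O(\|g\|)$ of $x^*$. Gradient differences, including $z_k$, agree with those of the quadratic up to $o(\|g\|)$, and function differences agree up to $o(\|g\|^2)$. Near $x^*$, the tests therefore have the same outcomes, and the return map is $\Psi_H+o(1)$. The state returns to $W$, and the first gradient component again shrinks by a fixed factor. Since $H$ is nonsingular, that component is comparable to $\|x-x^*\|$. Induction gives R-linear convergence.

*The initial step.* Let $d$ be the last direction of the cycle of $\omega$. By (C1), it is not an eigenvector of $H$. Start the algorithm on the quadratic with $g_0=-d$. The first step is exact. It produces a nonzero planar gradient orthogonal to $d$, and a planar direction that is conjugate to $d$ and satisfies (1.4). These conditions determine the normalized state, so it equals $\omega$.

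By continuity, the first step on $f$ leads into $W$ whenever $x_0-x^*$ is small and its direction is close to that of $-H^{-1}d$. □

**Remark 3.5.** The function $\frac14\|xx^T-A\|_F^2$, with $A$ symmetric, has bounded level sets, and all its local minimizers are global. Its Hessian at the origin is $-A$. So for an open set of matrices $A$, Algorithm 2.1 with the parameters above fails with positive probability to solve this rank-one approximation problem from a Gaussian starting point.

## 4. Convergence to saddle points with exact line search

With exact line search $\theta_k=1$, so attraction requires negative values of $\beta_k$. We prescribe a self-similar run and then fit a function to it. This approach goes back to the divergence examples of Powell [17], Dai [4] and Mascarenhas [11]. Here the planar function must also be strongly convex, and the run must be stable.

**The gradients.** For a small $\sigma>0$, put

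$$g_0=(2,1),\quad g_1=(11,10),\quad g_2=(10,10),\quad g_3=(10,0),\quad g_4=(0,\eta),\quad g_5=\sigma(g_4-g_3),$$

where $\eta>0$ solves

$$\arctan\frac{10}\eta+\arctan\frac{10\sigma}{(1-\sigma)\eta}=\arctan\frac9{32}.$$

This equation says that the angle between $g_5$ and $g_4-g_5$ equals the angle between $g_0$ and $g_1$. So there is a linear similarity $Q$, of ratio $r$, such that $Qg_0=g_5$ and $Qg_1$ is parallel to $g_4-g_5$. As $\sigma\to0$, we have $\eta\to320/9$ and $r\to0$.

Define $g_{k+5}=Qg_k$ for all integers $k$. Consecutive gradients are linearly independent, and

$$g_{k+1}=\zeta_k(g_k-g_{k-1}),\tag{4.1}$$

where $\zeta_k\ne0$ has period $5$, $\zeta_1=10/9$ and $\zeta_2=-10$.

Define $e_k$ by $e_k^Tg_k=e_k^Tg_{k-1}=1$, and put $d_k=-\|g_k\|^2e_k$. Then

$$g_{k+1}^Td_k=0,\qquad d_k=-g_k+\beta_k^{\rm PRP}d_{k-1},\qquad e_{k+1}=e_k-e_{k-1}/\zeta_k.\tag{4.2}$$

The first identity follows from (4.1). The other two are checked by taking inner products with $g_{k-1},g_k$ and with $g_k,g_{k+1}$, respectively. The PRP parameters have period $5$, with

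$$\beta_1=\tfrac{189}5,\qquad\beta_2=-\tfrac{10}{221},\qquad\beta_3=0,\qquad\beta_4=\tfrac{\eta^2}{100},\qquad\beta_5=O(\sigma).$$

**The steps.** Let $N$ be positive definite with $m$ distinct eigenvalues, and list them as a sequence $\nu_i$ of period $m$. Given steps $\alpha_k$, put

$$\Delta_k=\alpha_k\|g_k\|^2,\qquad u_k=\sum_{l\ge k}\Delta_le_l,\qquad F_k=\frac1{20}\sum_{l\ge k}\Delta_l.$$

Then $u_{k+1}=u_k+\alpha_kd_k$. The *gap* from a triple $(u,g,F)$ to a triple $(u',g',F')$ is the number $F'-F-g^T(u'-u)$.

**Lemma 4.1.** *For small $\sigma$, there are steps $\alpha_k>0$ of period $5m$ and a constant $c_0>0$ with the following properties.*

*(i) For each eigenvalue $\nu$ of $N$, every solution of (2.4) with $\theta_k=1$ is eventually zero.*

*(ii) For distinct $j,k\ge0$, the gap from $(u_j,g_j,F_j)$ to $(u_k,g_k,F_k)$ is at least $c_0r^{2i}$, where $i=\lfloor\min\{j,k\}/5\rfloor$.*

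**Proof.** Put

$$\alpha_{5i+j}=\frac{1}{\nu_i\|g_j\|^2}\quad(j=0,1),\qquad\alpha_{5i+j}=\frac{10^5}{\nu_i\|g_j\|^2}\quad(j=3,4).$$

To define $\alpha_{5i+2}$, solve (2.4) with $\nu=\nu_i$, starting from $(v,w)=(1,\nu_i)$ at index $5i-2$. Then $v_{5i}\ge1$, and $w_{5i-1}$ stays bounded as $\sigma\to0$. Since $\beta_{5i}\to0$, we have $w_{5i}/v_{5i}\to\nu_i$. After division by $v_{5i}$, the next two pairs $(v,w)$ tend to

$$\Bigl(\frac65,\ 39\nu_i\Bigr),\qquad\Bigl(\frac{117}{85},\ -\frac{33}{85}\nu_i\Bigr).$$

Thus $\alpha_{5i+2}:=-v_{5i+2}/w_{5i+2}$ is positive for small $\sigma$, and tends to $39/(11\nu_i)$. It gives $v_{5i+3}=0$, and then $w_{5i+3}=0$ because $\beta_3=0$. Any solution that starts before index $5i-2$ satisfies $w=\nu_iv$ there, again because $\beta_3=0$. This proves (i).

For (ii), apply $Q^{-i}$ to the vectors and divide the values by $r^{2i}$. Then multiply the points and values by $\nu_i$, and shift the indices by $5i$. As $\sigma\to0$, all triples of index at least $5$ tend uniformly to zero, and

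$$(\Delta_0,\dots,\Delta_4)\to(1,\ 1,\ 7800/11,\ 10^5,\ 10^5).$$

It therefore suffices to show that the limiting gaps are positive for $0\le j,k\le5$, the last triple being zero. These gaps are

$$\sum_{l=j}^{k-1}\Delta_l\Bigl(g_j^Te_l-\frac1{20}\Bigr)\quad(j<k),\qquad\sum_{l=k}^{j-1}\Delta_l\Bigl(\frac1{20}-g_j^Te_l\Bigr)\quad(k<j),$$

where

$$e_0=\tfrac19(10,-11),\quad e_1=(1,-1),\quad e_2=(0,\tfrac1{10}),\quad e_3=(\tfrac1{10},0),\quad e_4=(\tfrac1{10},\tfrac9{320}).$$

For $j\le l\le4$ we have $g_j^Te_l\ge\frac1{10}$, so the first sums are positive. For $l<j$, the only positive products are $g_3^Te_0=\frac{100}9$, $g_3^Te_1=10$ and $g_4^Te_2=\frac{32}9$. The second sums are positive because $\Delta_2/20>\frac{100}9+10$ and $\Delta_3/20>\frac{32}9\Delta_2$. □

We need the following extension theorem [2]. Suppose that values and gradients are prescribed on any subset of Euclidean space, and that every gap is at least $\|g'-g\|^2/(2L)$. Then the data extend to a convex function with an $L$-Lipschitz gradient.

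**Lemma 4.2.** *Let triples $(u_j,g_j,F_j)$ and numbers $\ell_j>0$ satisfy $\|u_j\|,\|g_j\|\le C\ell_j$. Suppose that the gap between any two distinct triples $j,k$ is at least $c_0\max\{\ell_j,\ell_k\}^2$. Let $A_j$ be uniformly bounded positive semidefinite matrices. For every small $\gamma>0$, there is a strongly convex function $F$ with Lipschitz gradient such that*

$$F(u)=F_j+g_j^T(u-u_j)+\tfrac12(u-u_j)^T(A_j+\gamma I)(u-u_j)\quad\text{for }\|u-u_j\|\le\gamma\ell_j.\tag{4.3}$$

**Proof.** Subtract $\frac12\gamma\|u\|^2$ from each quadratic in (4.3). For points in two different balls, put $\ell=\max\{\ell_j,\ell_k\}$. The resulting gaps are at least $(c_0-O(\gamma))\ell^2$, and the gradients differ by $O(\ell)$. In particular the balls are disjoint, since the two gaps at a common point would sum to zero. Within one ball, the required inequality holds when $L\ge\|A_j\|$. Apply the extension theorem with a large $L$, and add back $\frac12\gamma\|u\|^2$. □

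The two lemmas lead to the second main theorem.

**Theorem 4.3.** *Let $n\ge3$. Let $\phi\in C^2(\mathbb R^{n-2})$ have a Lipschitz gradient and a stationary point $v^*$ at which $N=-\nabla^2\phi(v^*)$ is positive definite. In each case below, there is a strongly convex function $F$ on $\mathbb R^2$, with Lipschitz gradient and minimizer $0$, such that $f(u,v)=F(u)+\phi(v)$ has the stated property.*

*(i) The saddle point $(0,v^*)$ attracts the PRP method with exact line search.*

*(ii) The saddle point $(0,v^*)$ attracts Algorithm 2.1 applied to $cf$, for all $t$, $\rho$ and $\delta$. Here $c\ge1$ depends only on $N$, the increment $\varepsilon_0$ is any number below a positive threshold depending only on $N$, and $F$ depends on $\varepsilon_0$.*

*The convergence is R-linear. The same $F$ works for every such $\phi$ whose Hessian at $v^*$ is sufficiently close to $-N$.*

**Proof.** Take $v^*=0$, and fix $\sigma$ and the steps as in Lemma 4.1. We apply Lemma 4.2 with $\ell_k=r^{\lfloor k/5\rfloor}$ and matrices specified below. Since $u_k\to0$ and $g_k\to0$, the origin minimizes $F$.

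In both cases, the points $(u_k,0)$ will form a run of the method. Suppose first that $\phi=-\frac12v^TNv$. Let $\Psi$ perform $5m$ steps from a state $(x,d)$ near the state of index $3$, and then rescale the planar parts by $Q^{-m}$ and the other parts by $r^{-m}$. The run gives a fixed point of $\Psi$. The local formulas (4.3) make $\Psi$ smooth, and its derivative depends continuously on $\gamma\ge0$ and $N$.

By the symmetry $v\mapsto-v$, this derivative splits into a planar block and a block governed by (2.4). The latter is nilpotent, by Lemma 4.1(i). We show that the planar block has spectral radius less than $1$ when $\gamma=0$. Dots denote first variations.

*The planar block in case (i).* Define $a_k$ by $a_k^Te_{k-1}=1$ and $a_k^Te_k=\pi_k$, where $\pi_k$ has period $5$ and

$$(\pi_0,\dots,\pi_4)=(1/\zeta_0,\ 81/100,\ -1/10,\ 0,\ 0).$$

Take $A_k=a_ka_k^T/\|a_k\|^2$. Then $d_{k-1}^TA_kd_{k-1}>0$, so the stationary point on each line depends smoothly on the state. Also, $\dot g_k=A_k\dot u_k=\xi_ka_k$ for some scalars $\xi_k$.

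After two steps, every nearby planar run has $d_k$ orthogonal to both $g_{k+1}$ and $g_k-g_{k-1}$. These two vectors are therefore parallel. Differentiating this condition gives $e_k^T\dot g_{k+1}=\zeta_ke_k^T(\dot g_k-\dot g_{k-1})$. By (4.2), this reads

$$\xi_{k+1}=\zeta_k\bigl(\pi_k\xi_k-(\pi_{k-1}-1/\zeta_{k-1})\xi_{k-1}\bigr).$$

With indices taken modulo $5$, our choice gives in turn $\xi_2=\frac9{10}\xi_1$, $\xi_3=0$ and $\xi_4=0$. Hence all later $\xi_k$ vanish. So do all later $\dot d_k$, because $d_k$ is determined by $g_k$ and $g_{k-1}$.

From then on, $a_k^T\dot u_k=0$ and $\dot u_{k+1}-\dot u_k$ is parallel to $e_k$. At an index with $\pi_k=0$, the vector $\dot u_k$ is parallel to $e_k$, and hence so is $\dot u_{k+1}$. Since $a_{k+1}^Te_k=1$, we get $\dot u_{k+1}=0$. Thus the planar block is nilpotent.

*The planar block in case (ii).* As long as the steps $t_k$ are accepted, applying the algorithm to $cf$ is the same as applying it to $f$ with three changes. The constant $\delta$ becomes $\delta/c$, the increment becomes $\varepsilon=c\varepsilon_0$, and $t$ becomes $t/c$ in the numerator of (2.1).

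For each $k$, add to the data the triple

$$\Bigl(u_k+\varepsilon d_k,\quad g_k+\frac{\varepsilon}{\alpha_k}(g_{k+1}-g_k),\quad F_k-\varepsilon\|g_k\|^2\Bigl(1-\frac{\varepsilon}{2\alpha_k}\Bigr)\Bigr).$$

Both gaps between this triple and $(u_k,g_k,F_k)$ equal $\varepsilon^2\|g_k\|^2/(2\alpha_k)$. Its other gaps differ from those in Lemma 4.1(ii) by $O(\varepsilon)r^{2i}$. So Lemma 4.2 applies for small $\varepsilon$. Assign the zero matrix to $u_k$, and the matrix

$$\frac{\varepsilon\|g_k\|^2}{\alpha_k^2\|d_k\|^2}\,I$$

to $u_k+\varepsilon d_k$. Then (2.3) gives $t_k=\alpha_k$. This step is accepted for every $\delta<1$ once $c$ is so large that $c\Delta_k/20>\|\alpha_kd_k\|^2$ for all $k$. By (4.2), the algorithm follows the prescribed run.

For $\gamma=0$ we have $\dot g_k=0$. Hence (1.4) implies $\dot d_k=\chi_kd_{k-1}$ for some scalars $\chi_k$. Differentiating (1.3) and (2.1) yields

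$$\chi_{k+1}=\left(\beta_{k+1}\frac{d_{k-1}^Td_k}{\|d_k\|^2}-t\Bigl(\frac{\alpha_k}c+\beta_{k+1}\Bigr)\frac{g_{k+1}^Td_{k-1}}{\|g_k\|^2}\right)\chi_k.$$

These factors do not depend on $\varepsilon$. They are bounded for $t\in[0,1]$ and $c\ge1$, and are $O(1/c)$ whenever $\beta_{k+1}=0$. Fix $c$ so large that their product over a period has modulus at most $\frac12$ for all $t$, and then take $\varepsilon_0$ small.

When $\dot d_k=0$, differentiating (2.3) gives $\dot t_k=-d_k^T\dot u_k/\|d_k\|^2$. Thus $\dot u_{k+1}$ is the projection of $\dot u_k$ orthogonally to $d_k$. Since $d_2^Td_3=0$, these projections eventually annihilate every vector. The planar block is therefore block triangular, with spectral radius at most $\frac12$.

*Completion of both cases.* Choose $\gamma>0$ so small that the derivative of $\Psi$ still has spectral radius less than $1$, for all $t\in[0,1]$ in case (ii). This persists for matrices near $N$. Choose a small ball $W$ as in Remark 2.6.

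For runs starting in $W$, the $v$-part of each direction in the next period is small compared with its planar part. Since $F$ is strongly convex and $\nabla\phi$ is Lipschitz, $f$ is strictly convex on each of these search lines. So the stationary point used in case (i) is the unique minimizer on its line.

For general $\phi$, the rescaled return map from index $3+5mi$ converges to $\Psi$ uniformly on $W$ as $i\to\infty$. For large $i$ it maps $W$ into itself. Any run whose rescaled state is then in $W$ converges R-linearly to the origin.

Finally, $\beta_3=0$, so $d_k=-g_k$ at $k=3+5mi$. The method therefore converges to the origin from every point of a ball about $(u_{3+5mi},0)$ whose radius is a fixed multiple of $r^{mi}$. The union of these balls over all large $i$ meets the requirements of Definition 1.1. □

**Remark 4.4.** If $\phi$ is coercive, then $f$ satisfies both assumptions of the convergence theorem in [9]. If instead $\phi=-\frac12v^TNv$, Proposition 2.3 shows that the Fletcher–Reeves and truncated PRP methods avoid the same saddle point from every starting point with $v\ne0$. By Proposition 2.4, the function $F$ in case (i) cannot be $C^2$ near its minimizer.

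## 5. A numerical example

The experiments in [9] use $\delta=10^{-4}$ and $\rho=0.5$, and single out $t=0.4$. We verify the construction of Lemma 3.2 for these values, which completes the proof of Theorem 3.4.

Here $b=2/3$ and $a=1/3$. Start from $h_0^2=3/2$, so that $h_{i+1}^2=4h_i^2+12+9/h_i^2$, and take $m=5$. The chain is listed in Table 1.

**Table 1.** The chain for $t=0.4$, rounded to three decimal places.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $h_i^2$ | 1.5 | 24 | 108.375 | 445.583 | 1794.352 | 7189.415 |

Let $h=h_5$ and $1.22\le\kappa\le1.23$. Formulas (3.5) and (3.6) give

$$0.347<\beta^*<0.348,\qquad\theta^*<-600,\qquad810<\tau<815,\qquad0.0030<\psi-\kappa<0.0032.$$

Since $h_0=1.2247\ldots$, some $\kappa$ in this interval gives $\psi=h_0$. The corresponding value $\Lambda=3(1-\kappa/h)$ lies in $(2.956,2.957)$. The three conditions are checked as follows.

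(i) At all radial states $\delta S<0.72$. All intended exact steps have $q\ge\Lambda/(1+h^2)>4\delta$. The second unit step has $q=\Lambda/(1+\varphi(h)^2)<1.1\delta$, and
$$\delta\|d'\|^2+\tfrac12\Lambda a^2h^2<3500<1+h^2.$$
Thus (C1) holds.

(ii) Since $bh_0^2=1$, we have $\varphi'(h_0)=0$. The return map has derivative zero, so (C2) holds.

(iii) The first fraction in (3.8) is less than $1.7$, and the factor with $i=0$ equals $\frac12$. The product is less than $0.85$, and $\theta^*<0$, so (C3) holds.

## 6. Conclusion

Sufficient descent and global convergence do not keep a conjugate gradient method away from saddle points. For the parameters in Theorem 3.4, the projected PRP algorithm has attracting nondegenerate saddle points, on an open set of Hessians. The PRP method with exact line search has attracting saddle points for functions with Lipschitz gradient, but no attracting strict saddle points for $C^2$ functions.

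The open sets constructed here may be very thin, and we make no claim about how often they are met in practice. Whether Algorithm 2.1 has attracting nondegenerate saddle points of smooth functions when $t\le1/3$ remains open.

The proofs suggest a safeguard: restart with $d_k=-g_k$ whenever $\beta_k<0$ or $\theta_k<0$. This preserves (1.4), and Proposition 2.3 then applies. For the projected method, testing $\beta_k$ alone is not enough, since every $\beta_k$ in the cycles of Section 3 is positive.

## References

[1] X.-M. An, D.-H. Li and Y. Xiao, "Sufficient descent directions in unconstrained optimization", *Comput. Optim. Appl.* **48** (2011) 515–532.

[2] D. Azagra, E. Le Gruyer and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces", *J. Funct. Anal.* **274** (2018) 3003–3032.

[3] W. Cheng, "A two-term PRP-based descent method", *Numer. Funct. Anal. Optim.* **28** (2007) 1217–1230.

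[4] Y.-H. Dai, "Convergence properties of the BFGS algorithm", *SIAM J. Optim.* **13** (2002) 693–701.

[5] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods", *Appl. Math. Optim.* **43** (2001) 87–101.

[6] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants", Preprint, 2026, arXiv:2609.09686.

[7] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization", *SIAM J. Optim.* **2** (1992) 21–42.

[8] W. W. Hager and H. Zhang, "A survey of nonlinear conjugate gradient methods", *Pac. J. Optim.* **2** (2006) 35–58.

[9] S. Huang, Z. Wan and S. Deng, "A modified projected conjugate gradient algorithm for unconstrained optimization problems", *ANZIAM J.* **54** (2013) 143–152.

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points", *Math. Program.* **176** (2019) 311–337.

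[11] W. F. Mascarenhas, "On the divergence of line search methods", *Comput. Appl. Math.* **26** (2007) 129–169.

[12] A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too", Preprint, 2025, arXiv:2507.13804.

[13] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization", Preprint, 2026, arXiv:2603.02782.

[14] A. Nogueira, B. Pires and R. A. Rosales, "Asymptotically periodic piecewise contractions of the interval", *Nonlinearity* **27** (2014) 1603–1610.

[15] M. Nouiehed, J. D. Lee and M. Razaviyayn, "Convergence to second-order stationarity for constrained non-convex optimization", Preprint, 2018, arXiv:1810.02024.

[16] M. O'Neill and S. J. Wright, "Behavior of accelerated gradient methods near critical points of nonconvex functions", *Math. Program.* **176** (2019) 403–427.

[17] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method", in: *Numerical analysis*, Volume 1066 of *Lecture Notes in Math.* (Springer, Berlin, 1984) 122–141.

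[18] L. Zhang, W. Zhou and D.-H. Li, "A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence", *IMA J. Numer. Anal.* **26** (2006) 629–640.
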